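\documentclass[aps,twocolumn,prl]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A short proof that separable measurements estimate qubit purity optimally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bagan, Ballester, Mu\~noz-Tapia and Romero-Isart found that the purity of a
qubit can be estimated from $N$ copies with average fidelity
$1-1/(2N)+o(N^{-1})$ at best, and that single-copy measurements with one
adaptive step reach this value. We give a short, self-contained proof of both
facts. The joint-measurement bound comes from the Schwarz inequality, applied
to a small shift of the unknown parameter. Attainability comes from an exact
splitting of the error into two terms, each controlled by a second and a fourth
moment. The proof holds for every prior density of the purity and recovers the
original range of sample sizes for the first step.
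\end{abstract}
\maketitle

Measuring many quantum systems at once is hard, so it is useful to know when
nothing is lost by measuring them one at a time. Purity estimation is a basic
example. One receives $N$ qubits, each in the state
$\rho(\vec r)=(\openone+\vec r\cdot\vec\sigma)/2$, where $\vec r=r\vec n$ is an
unknown point of the unit ball, and one has to guess the length $r$. The
direction $\vec n$ is of no interest, but the best single-copy measurement
depends on it.

A joint protocol may use any measurement on the $N$ qubits. A separable one
measures them individually, and may choose each measurement in the light of
earlier outcomes. Bagan, Ballester, Mu\~noz-Tapia and
Romero-Isart~\cite{source,longer} found that the two classes have the same
optimal average fidelity to order $1/N$. By Ref.~\cite{acin}, the same is then
true of estimating the entanglement of a pure two-qubit state. This Letter gives
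an elementary proof of their result.

The original derivation obtains the joint optimum from the decomposition of
$\rho^{\otimes N}$ into $SU(2)$ blocks, and defers its asymptotic evaluation to
other work (see~\cite{full} for such calculations). For the separable protocol
it makes a Gaussian approximation and expands the fidelity twice. For the most
common priors the resulting series cannot be integrated up to $r=1$, so a shell
of nearly pure states needs a calculation of its own.

Other work covers parts of the result. Gill~\cite{gill} derives
joint-measurement bounds from the van Trees and Holevo inequalities. His theorem
assumes a smooth prior that vanishes on the boundary, and other priors are
reached by approximation. Lahiry~\cite{lahiry} treats joint estimation of the
spectrum through the asymptotics of multinomial posteriors. On the separable
side, Ballester~\cite{ballester} proves optimality at each fixed state, which
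leaves open the average over a prior. Acharya and Gu\c t\u a~\cite{acharya}
bound the error by $O(1/N)$ uniformly in the state, but they spend a fixed
fraction of the copies on $\vec n$ and do not obtain the sharp constant. We know
of no derivation of the sharp averaged result for separable measurements other
than that of Refs.~\cite{source,longer}.

None of these results is used below. We need no representation theory, Fisher
information or central limit theorem, and nearly pure states are treated like
all others. Apart from elementary inequalities, the tools are dominated
convergence and the continuity of translations in $L^2$. We first state the
result, then bound all joint protocols, and finally show that the separable
protocol meets the bound.

A protocol consists of a positive operator valued measure (POVM) $\{O_\chi\}$ on
the $N$ copies and a guess $R_\chi$ for each outcome. (For continuous outcomes,
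read $O_\chi$ as a density with respect to the trace of the POVM, and sums as
integrals.) As in Ref.~\cite{source}, a guess is scored by
\begin{equation}
f(r,R)=rR+\sqrt{1-r^2}\sqrt{1-R^2}.
\label{f}
\end{equation}
We allow both arguments to range over $[-1,1]$. This does not change the
optimum, since $f(r,|R|)\ge f(r,R)$ for $r\ge0$. The prior is
\begin{equation}
d\rho=w(r)\,dr\,d\mu(\vec n),
\label{prior}
\end{equation}
where $w$ is any probability density on $[0,1]$ and $\mu$ is any probability
measure on the unit sphere. Thus the isotropic case and the cases of states on
the equatorial plane or on a diameter are handled together. The average fidelity
is
\[
F=\sum_\chi\int d\rho\,f(r,R_\chi)\,
{\rm tr}[\rho(\vec r)^{\otimes N}O_\chi],
\]
and $F^{\rm max}$ is its supremum over all protocols. The theorem has three
parts.

({\em i})~For every prior~(\ref{prior}),
\begin{equation}
F^{\rm max}=1-\frac1{2N}+o(N^{-1}).
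\label{main}
\end{equation}

({\em ii})~The right-hand side of~(\ref{main}) is attained by performing
tomography on $N_0$ copies and measuring the others along the estimated
direction, for a suitable $N_0=o(N)$ that depends only on $N$ and $w$.

({\em iii})~If $w(r)\le C\,r\,(1-r^2)^{-\lambda}$ for some constants $C$ and
$\lambda<1$, one may take $N_0\sim N^\alpha$ for any $\alpha$ with
\begin{equation}
\max\left\{\frac12,\frac1{2-\lambda}\right\}<\alpha<1.
\label{alpha}
\end{equation}

Part ({\em iii}) contains the family $w\propto r^2(1-r^2)^{-\lambda}$ of
Ref.~\cite{source}, with the same range of $\alpha$. In particular it contains
the hard sphere ($\lambda=0$) and Bures ($\lambda=1/2$) priors.

%%%%%%%%% joint measurements

We begin with the bound on joint protocols. The method is the finite-shift
argument of Weiss and Weinstein~\cite{ww}, which Lu and Tsang~\cite{lu} brought
to quantum estimation. We apply it directly to the fidelity~(\ref{f}); classical
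bounds for such periodic losses were developed in Ref.~\cite{nitzan}.

Fix $\vec n$ and write $r=\cos\theta$ and $R_\chi=\cos\theta_\chi$, with angles
in $[0,\pi]$. Then $f=\cos(\theta-\theta_\chi)$, and $\rho(\vec r)$ is the
reduced state of
\[
|\Psi_\theta\rangle=\cos\tfrac\theta2\,|\vec n\rangle|0\rangle
+\sin\tfrac\theta2\,|{-\vec n}\rangle|1\rangle .
\]
We let the POVM act on all of $|\Psi_\theta\rangle^{\otimes N}$, which only
enlarges the class of protocols. The outcome probabilities are
$p_\chi(\theta)=\|O_\chi^{1/2}|\Psi_\theta\rangle^{\otimes N}\|^2$. The Schwarz
inequality and $\sum_\chi O_\chi=\openone$ give the familiar overlap
bound~\cite{wootters}
\begin{equation}
\sum_\chi\sqrt{p_\chi(\theta)p_\chi(\theta+h)}
\ge\langle\Psi_\theta|\Psi_{\theta+h}\rangle^N=\cos^N\tfrac h2 .
\label{overlap}
\end{equation}

Let $q(\theta)$ be the prior density of $\theta$, extended by zero to the real
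line, and set $\psi_\chi=\sqrt{q\,p_\chi}$, so that
$\sum_\chi\int d\theta\,\psi_\chi^2=1$. By~(\ref{overlap}),
\begin{equation}
A(h)\equiv\sum_\chi\int d\theta\,\psi_\chi(\theta)\psi_\chi(\theta+h)
\ge W(h)\cos^N\tfrac h2 ,
\label{A}
\end{equation}
where $W(h)=\int d\theta\sqrt{q(\theta)q(\theta+h)}$. Since $\sqrt q\in L^2$, we
have $W(h)\to1$ as $h\to0$. This is all we need to know about the prior.

The function $g_\chi(\theta)=1-e^{i(\theta_\chi-\theta)}$ satisfies
$|g_\chi|^2=2(1-f)$ and, whatever the guess may be,
\[
e^{ih}g_\chi(\theta+h)-g_\chi(\theta)=e^{ih}-1 .
\]
Multiply this by $\psi_\chi(\theta)\psi_\chi(\theta+h)$, sum over $\chi$,
integrate, and shift $\theta$ in the first term. The result is
\begin{multline*}
(e^{ih}-1)A(h)=\sum_\chi\int d\theta\,g_\chi(\theta)\psi_\chi(\theta)\\
\times\left[e^{ih}\psi_\chi(\theta-h)-\psi_\chi(\theta+h)\right].
\end{multline*}
The squared norm of $g\psi$ is $2(1-F_{\vec n})$, where $F_{\vec n}$ is the
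average fidelity at fixed $\vec n$. That of the bracket is $2-2A(2h)\cos h$. The
Schwarz inequality therefore gives
\[
A(h)^2\sin^2\tfrac h2\le(1-F_{\vec n})\,[1-A(2h)\cos h].
\]
For $0<h<\pi/2$ we may insert~(\ref{A}) on both sides. The bound so obtained
depends neither on $\vec n$ nor on the protocol, hence
\begin{equation}
1-F^{\rm max}\ge
\frac{W(h)^2\,\sin^2\frac h2\,\cos^{2N}\frac h2}{1-W(2h)\cos^{N+1}h}.
\label{finite}
\end{equation}
Take $h=2\sqrt{t/N}$ with $t>0$ fixed. Then $N$ times the right-hand side tends
to $te^{-t}/(1-e^{-2t})=t/(2\sinh t)$. Letting $t\to0$ afterwards, we obtain
\begin{equation}
\liminf_{N\to\infty}N(1-F^{\rm max})\ge\tfrac12 .
\label{converse}
\end{equation}
This is the value suggested by integrating the quantum Cram\'er-Rao bound over
the prior. Part ({\em i}) will follow once we exhibit a protocol with
$\limsup N(1-F)\le1/2$.

%%%%%%%%% separable measurements

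We turn to separable measurements. The protocol is that of Ref.~\cite{source},
which follows the two-step scheme of Gill and Massar~\cite{gm}. Let $N_0<N$ be a
positive multiple of three. First measure each of $\sigma_x$, $\sigma_y$,
$\sigma_z$ on $N_0/3$ copies. Collect the three sample means in a vector
$\vec v$, and let $\vec m$ be a unit vector with $\vec v=|\vec v|\,\vec m$. Then
measure $\vec m\cdot\vec\sigma$ on each of the other $N_1=N-N_0$ copies, and
report the mean $R$ of these outcomes.

We write $\langle\cdots\rangle_1$ for the average over the second step given the
first, and $\langle\cdots\rangle$ for the average over both. The state is fixed,
with $0<r<1$, as the endpoints have prior probability zero. Given the first
step, $R$ is an average of $N_1$ independent signs with mean
\[
s=\vec r\cdot\vec m,\qquad |s|\le r .
\]

The main observation is that the loss $\ell=1-f$ splits with no cross term. Let
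$\Delta=\sqrt{1-s^2}-\langle\sqrt{1-R^2}\rangle_1$, which is nonnegative by
concavity. Substituting $\langle R\rangle_1=s$ in~(\ref{f}) gives the exact
relations
\begin{equation}
\begin{split}
\langle\ell(r,R)\rangle_1&=\ell(r,s)+\sqrt{1-r^2}\,\Delta,\\
\langle\ell(s,R)\rangle_1&=\sqrt{1-s^2}\,\Delta .
\end{split}
\label{exact}
\end{equation}
Because $|s|\le r$, it follows that
\begin{equation}
\langle\ell(r,R)\rangle_1\le\langle\ell(s,R)\rangle_1+\ell(r,s).
\label{split}
\end{equation}
This is a form of the usual decomposition into variance and bias. The first term
is the error in estimating the mean of a coin, and the second is the cost of
measuring along the wrong axis. Ref.~\cite{acharya} separates the same two
effects by the triangle inequality, at the price of a factor two that is absent
from~(\ref{split}).

Two elementary facts control both terms. The first is that, for $u$ and $u+x$ in
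$[-1,1]$ and $c=1-u^2>0$,
\begin{equation}
\ell(u,u+x)\le\min\left\{\frac{2x^2}{c},\
\frac{x^2}{2c}+\frac{3|x|^3}{c^2}\right\}.
\label{algebra}
\end{equation}
To see this, put $K=1-u(u+x)\ge1-|u|\ge c/2$. Equation~(\ref{f}) reads
$\ell=K-\sqrt{K^2-x^2}$, so $0\le\ell\le K$ and
\[
x^2=\ell\,(2K-\ell)\ge K\ell\ge\ell^2 .
\]
Hence $\ell\le2x^2/c$ and $\ell\le|x|$. With $K=c-ux$, the same equality becomes
\[
2c\,\ell=x^2+\ell\,(2ux+\ell)\le x^2+3|x|\ell\le x^2+6|x|^3/c ,
\]
which proves~(\ref{algebra}).

The second fact is that, if $u+x$ is the average of $k$ independent signs with
mean $u$, then
\begin{equation}
\langle x^2\rangle=\frac ck,\qquad
\langle x^4\rangle=\frac{c(4-3c)+3(k-1)c^2}{k^3}\le\frac3{k^2}.
\label{moments}
\end{equation}
Here $c(4-3c)\le4/3$ is the fourth central moment of a single sign.

For the coin term, apply~(\ref{algebra}) and~(\ref{moments}) with $u=s$ and
$k=N_1$. Using $\langle|x|^3\rangle_1\le\langle x^4\rangle_1^{3/4}$, $3^{7/4}<7$
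and $c\ge1-r^2$, we get
\begin{equation}
\langle\ell(s,R)\rangle_1\le\frac1{N_1}
\min\left\{2,\ \frac12+\frac{7}{(1-r^2)^2\sqrt{N_1}}\right\},
\label{coin}
\end{equation}
whatever the outcome of the first step.

For the axis term, let $D=r(r-s)=\frac12|\vec r-r\vec m|^2$. Since
\[
|\vec r-r\vec m|\le|\vec r-\vec v|+\bigl||\vec v|-r\bigr|\le2|\vec v-\vec r|,
\]
we have $D\le2\sum_i(v_i-r_i)^2$, and thus $D^2\le12\sum_i(v_i-r_i)^4$.
Equation~(\ref{moments}) with $k=N_0/3$ gives
\begin{equation}
\langle D\rangle\le\frac{18}{N_0},\qquad
\langle D^2\rangle\le\frac{972}{N_0^2}.
\label{D}
\end{equation}
Now $|s|\le r$ implies $\ell(r,s)\le1-rs-(1-r^2)=D$, while~(\ref{algebra}) with
$u=r$ implies $\ell(r,s)\le2D^2/[r^2(1-r^2)]$. Therefore
\begin{equation}
\langle\ell(r,s)\rangle\le\frac{18}{N_0}
\min\left\{1,\ \frac{108}{r^2(1-r^2)N_0}\right\}.
\label{axis}
\end{equation}

It remains to average over the prior. The minima in~(\ref{coin})
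and~(\ref{axis}) are bounded by constants, and at each $r$ they tend to $1/2$
and to $0$, respectively, as $N_1$ and $N_0$ grow. Dominated convergence applies
however singular the density $w$ may be, and~(\ref{split}) yields, as
$N_1\to\infty$,
\begin{equation}
1-F\le\frac{1+o(1)}{2N_1}+\frac{18\,\eta(N_0)}{N_0},
\label{total}
\end{equation}
where
\[
\eta(k)=\int_0^1dr\,w(r)\min\left\{1,\frac{108}{r^2(1-r^2)k}\right\}
\]
decreases to zero as $k\to\infty$. So the protocol meets the
bound~(\ref{converse}) whenever
\begin{equation}
N_0/N\to0\quad\mbox{and}\quad N\eta(N_0)/N_0\to0 .
\label{criterion}
\end{equation}

For an arbitrary $w$, take $N_0=3\lceil N\eta(\sqrt N)^{1/2}\rceil$, which is
$o(N)$. Since $\eta(k)\ge1/k$ for $k\ge1$, we have $N_0\ge\sqrt N$. Hence
$N\eta(N_0)/N_0\le\eta(\sqrt N)^{1/2}\to0$. This proves ({\em i}) and
({\em ii}).

For ({\em iii}), condition~(\ref{alpha}) lets us choose $\beta$ with
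$1/\alpha-1<\beta<\min\{1,1-\lambda\}$. Then $\min\{1,y\}\le y^\beta$ for
$y\ge0$, and $r^{1-2\beta}(1-r^2)^{-\lambda-\beta}$ is integrable on $[0,1]$.
Thus $\eta(k)=O(k^{-\beta})$, and
$N\eta(N_0)/N_0=O(N^{1-\alpha(1+\beta)})\to0$. This completes the proof of the
theorem. The same estimate shows that $N_0\sim N/\log N$ works for all
$\lambda<1$ at once.

%%%%%%%%% remarks

Ref.~\cite{source} remarks that only the behavior of $w$ near $r=1$ matters.
Attainability does hold regardless of the behavior elsewhere, by ({\em ii}). The
range~(\ref{alpha}), however, needs some condition at $r=0$, such as the one in
({\em iii}). Indeed, let $P_\pm$ be the distributions of the first-step data for
the states $\pm\vec r$. The Schwarz inequality and~(\ref{overlap}), with $N_0$
copies and $h=\pi-2\theta$, give
\[
2\sum\min\{P_+,P_-\}\ge\left(\sum\sqrt{P_+P_-}\right)^2\ge(1-r^2)^{N_0}.
\]
For any data, one of the two states has $s\le0$, and so
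$\ell(r,s)\ge1-\sqrt{1-r^2}\ge r^2/2$. For an isotropic prior, (\ref{exact})
then shows that this protocol has
\[
1-F\ge\frac18\int_0^1dr\,w(r)\,r^2(1-r^2)^{N_0}.
\]
If $w=1$, the right-hand side is of order $N_0^{-3/2}$. Every $\alpha<2/3$ then
fails, although $\lambda=0$.

The pointwise statement of Refs.~\cite{source,ballester} is also contained in
the estimates above. For fixed $r>0$ the mean square error is exactly
\[
\langle(R-r)^2\rangle=\frac{\langle1-s^2\rangle}{N_1}
+\frac{\langle D^2\rangle}{r^2}.
\]
Since $0\le r^2-s^2\le2D$, Eq.~(\ref{D}) shows that it equals
$(1-r^2)/N+o(N^{-1})$ for $N_0\sim N^\alpha$ and $1/2<\alpha<1$. This is the
quantum Cram\'er-Rao value.

%%%%%%%%% conclusions

To conclude, the asymptotic equivalence of joint and separable purity estimation
follows from the bound~(\ref{finite}) on one side and the
bounds~(\ref{split}), (\ref{coin}) and~(\ref{axis}) on the other, all valid at
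finite $N$. The consequence for entanglement needs no further argument. Every
pure two-qubit state has the form $|\Psi_\theta\rangle$ in its Schmidt bases,
and~(\ref{finite}) was proved for measurements on both qubits of all the copies.
The separable protocol touches only one qubit of each pair. It is therefore
asymptotically optimal for estimating the Schmidt parameter $r$, under any prior
for which $r$ has a density and is independent of the Schmidt bases.

Our upper and lower bounds agree only to order $1/N$. They do not determine the
next term of the fidelity, nor the best separable protocol for a given finite
number of copies.

\end{document}
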